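# Screening without Synchronization in Parallel Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Good Selection Procedure (GSP) of Ni, Ciocan, Henderson and Hunter simulates systems asynchronously, but compares two systems only at a common batch index. We ask what happens when comparisons may use any stored statistics and sampling may depend on the data in any way. For $k$ normal systems whose variances are estimated from $n_1$ replications each, we (i) identify the worst-case probability of eliminating the best system and bound it explicitly within a factor of two, (ii) obtain a procedure that guarantees good selection under every schedule, with a screening constant asymptotically no larger than that of GSP, and (iii) show that GSP's unmodified constant undergoes a phase transition. For large $k$, that constant stays valid when $n_1$ is below a critical multiple of $\log k$ and fails above it. In an asymptotic example, the new freedom halves the number of replications.

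## 1 Introduction

Simulation optimization over a finite set seeks to solve
$$\max_{i\in\{1,\dots,k\}}\ \mu_i=E[X(i;\xi)],$$
where each mean can only be estimated by simulation. We label the systems so that system $k$ is best. A ranking and selection (R&S) procedure offers a *probability of good selection* (PGS) guarantee if its output $K$ satisfies $P[\mu_k-\mu_K\le\delta]\ge1-\alpha$ for all configurations of the means.

Many sequential procedures save effort by *screening*: they discard a system when a pairwise statistic crosses a boundary (Kim and Nelson 2001, Hong 2006). The analysis treats that statistic as a Brownian motion. With two systems this remains correct under adaptive sampling that is invariant to a common shift of the observations (Robbins and Siegmund 1974). The argument does not extend to more systems; see Jennison et al. (1982).

This restricts parallel procedures. The asynchronous procedure of Luo et al. (2015) has only an asymptotic guarantee. The GSP of Ni et al. (2015) targets a finite-sample guarantee, but compares batch $r$ of one system only with batch $r$ of another. A worker holding ten batches of a promising system and two of a rival must ignore eight of the ten. We ask how much it costs to drop this rule.

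Other approaches obtain sampling flexibility by changing the test. They use an envelope or confidence region for each system (Ma and Henderson 2017, Zhao and Eckman 2026), or always-valid tests (Kaufmann and Koolen 2021, Wang et al. 2023). Closest to our setting, Manole and Ramdas (2023) use two-parameter maximal inequalities to obtain bounds that hold at all pairs of sample sizes. To our knowledge, none of this work determines the worst-case error of a Brownian screening rule under such freedom. Our problem reduces to boundary crossing for an additive Wiener field, for which Hashorva and Mishura (2014) give bounds and logarithmic asymptotics on non-crossing probabilities.

**Theoretical contributions.** We find the least favorable configuration for GSP's rule under arbitrary schedules. Our main tool is a two-sided, nonasymptotic inequality that replaces the reflection principle. In its simplest form, a chi-square tail with one degree of freedom becomes a tail with three. We also compute the limiting worst-case error of GSP's own constant, which tends to one when $n_1/\log k\to\infty$.

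**Practical contributions.** Our Asynchronous GSP (AGSP) keeps the screening statistic and boundary of GSP and changes only the screening constant in that boundary. The master may favor promising systems, workers may use stale statistics, and screening may stop at any time.

§2 explains the design principles. §3 presents AGSP, its guarantee and the choice of its constant. §4 studies sampling cost. The appendices contain the full proofs.

## 2 Design Principles for Asynchronous Screening

We consider a master-worker environment with the following properties.

**Assumption 1** (*Ordered replications*). The replications of each system are numbered in advance. Every sample mean uses an initial segment of that sequence.

**Assumption 2** (*Arbitrary schedule*). A *schedule* decides which batches to simulate, which stored sample means to compare, and when to stop. It may depend on all outputs, run times and message delays, and it stops almost surely.

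Assumption 1 is the protection against completion-time bias used by Ni et al. (2015). Assumption 2 is our departure from their design.

We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. Let
$$Q_d(x)=P[\chi^2_d>x],\qquad g(x)=\int_x^\infty Q_1(t)\,dt=Q_3(x)-xQ_1(x).$$

### 2.1 Implications of Unmatched Sample Sizes

Consider two tied systems with known variances, observed continuously. Let $u$ and $v$ be the variances of their sample means, scaled so that $u+v=1$ in GSP's last round. The errors of the two means are independent Brownian motions in $u$ and $v$. A given one of the two systems is eliminated when
$$W_1(u)+W_2(v)>z(u+v),$$
where $z$ is the standardized boundary. Along a fixed path of increasing sample sizes, this has probability $Q_1(z^2)$.

Now allow any pair of sample sizes up to GSP's limits, so that $u\ge u_0$ and $v\ge1-u_0$. The supremum of the left side minus the right side is a $N(-z,1)$ variable plus two independent exponentials of rate $2z$. Integration gives the error probability $g(z^2)$. A nominal error of 2.5% becomes 4.4%.

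### 2.2 Limiting Precision Rather than Sample Size

A good system takes part in many comparisons, so it pays to simulate it far beyond its limit in GSP. We therefore limit only the precision of each comparison, which allows the whole region $u+v\ge1$.

The supremum no longer splits into two separate terms. We show that the error probability lies between $Q_3(z^2)/2$ and $Q_3(z^2)$, which is about 8.5% to 17% in the example. With estimated variances and many systems, however, this inflation can disappear (§3.4).

## 3 The Asynchronous Good Selection Procedure

### 3.1 The Setup

The user chooses $\delta>0$, error rates $\alpha_1,\alpha_2\in(0,1/2)$, a first-stage size $n_1\ge2$, an average batch size $\beta$, and a nominal number of rounds $\bar r$. Put $\nu=n_1-1$.

Let $\bar X_i(n)$ be the mean of the first $n$ replications of system $i$, and $S_i^2$ the sample variance of the first $n_1$. Let $\bar T_i$ be a run-time estimate from an independent pilot sample, or $1$ if there is no pilot. As in GSP, batch $r=0,1,\dots$ ends at replication
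$$n_i(r)=n_1+rb_i,\qquad b_i=\left\lceil\beta\,\frac{S_i/\sqrt{\bar T_i}}{k^{-1}\sum_jS_j/\sqrt{\bar T_j}}\right\rceil .$$
For any two sample sizes $m$ and $n$, define
$$\tau_{ij}(m,n)=\left[\frac{S_i^2}{m}+\frac{S_j^2}{n}\right]^{-1},\qquad Y_{ij}(m,n)=\tau_{ij}(m,n)\,[\bar X_i(m)-\bar X_j(n)].$$
The *horizon* is $\bar\tau_{ij}=\tau_{ij}(n_i(\bar r),n_j(\bar r))$, and the boundary is $a_{ij}=\eta\sqrt{\nu\bar\tau_{ij}}$ for a constant $\eta>0$. System $j$ may eliminate system $i$ at $(m,n)$ if
$$\tau_{ij}(m,n)\le\bar\tau_{ij}\quad\text{and}\quad Y_{ij}(m,n)<-a_{ij}.\tag{1}$$
GSP uses (1) only at $(n_i(r),n_j(r))$ with $r\le\bar r$.

### 3.2 The Procedure under Unknown Variances

1. **(Stage 0, optional)** Obtain the estimates $\bar T_i$.
2. **(Stage 1)** Take $n_1$ replications of every system, and compute $S_i^2$ and $b_i$.
3. **(Stage 2)** Repeat the following actions, in any order and in parallel, until the schedule stops or one system remains.
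   - (a) Simulate the next batch of any system and store its cumulative mean.
   - (b) For any $i\ne j$ and any completed batches $r$ of $i$ and $r'$ of $j$, eliminate $i$ if (1) holds at $(n_i(r),n_j(r'))$. System $j$ need not be a survivor.
4. **(Stage 3)** If one system survives, select it. Otherwise let $h=h(1-\alpha_2,n_1,k)$ be the constant of Rinott (1978), and let $N_i$ be the first $n_i(r)$ that is at least $(hS_i/\delta)^2$. Simulate as needed and select the survivor with the largest $\bar X_i(N_i)$.

Like Nelson et al. (2001), we evaluate $h$ at $k$. Ni et al. (2015) use the number of survivors, a choice that our proof does not cover.

### 3.3 Guaranteeing Good Selection

**Assumption 3.** The outputs $X_{i\ell}$ are mutually independent, with $X_{i\ell}\sim N(\mu_i,\sigma_i^2)$ and $\sigma_i>0$.

The variables $R_i=\nu S_i^2/\sigma_i^2$ are then i.i.d. $\chi^2_\nu$. For independent standard Brownian motions $W_1,W_2$ and $x,y>0$, let
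$$p(x,y)=P\left[\frac{W_1(u)}{\sqrt x}+\frac{W_2(v)}{\sqrt y}>u+v\ \text{ for some }u,v\ge0\text{ with }u+v\ge1\right].$$
With $U$ uniform on $[0,1]$ and independent of $\chi_3^2$, let
$$\psi(x,y)=P\left[\Big(\frac Ux+\frac{1-U}y\Big)\chi_3^2>1\right]=\frac{y\,g(x)-x\,g(y)}{y-x}.\tag{2}$$
The closed form holds because $c\,g(1/c)$ has derivative $Q_3(1/c)$. On the diagonal, $\psi(x,x)=Q_3(x)$. Finally, for $f\in\{p,\psi\}$, put
$$\bar f(y)=E\,f(\eta^2R_1,\eta^2y),\qquad \mathcal E_f(\eta)=1-E\big[(1-\bar f(R_k))^{k-1}\big].$$

**Theorem 1.** *Under Assumptions 1–3, the following hold for all $k\ge2$, $n_1\ge2$ and $\eta>0$.*

*(a) The supremum of the probability that system $k$ is eliminated, over all means, variances, parameters $(\beta,\bar r)$ and schedules, equals $\mathcal E_p(\eta)$.*

*(b) We have $\psi/2\le p\le\psi$, and hence $\mathcal E_\psi(\eta)/2\le\mathcal E_p(\eta)\le\mathcal E_\psi(\eta)$.*

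The function $\mathcal E_\psi$ is a double integral that decreases strictly and continuously from $1$ to $0$. Let $\eta_*$ solve $\mathcal E_\psi(\eta_*)=\alpha_1$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\mathcal E_p(\eta)\le\alpha_1$, as is the case for $\eta=\eta_*$. Then, under every schedule, AGSP satisfies*
$$P[\mu_k-\mu_K\le\delta]\ge1-\alpha_1-\alpha_2.$$

*Sketch of Proof.* A crossing occurs when one drifted Brownian motion is above some level $\ell$ and the other is above $-\ell$, at times whose sum exceeds one. We view the sum of the two last passage times as a process in $\ell$ and count its upcrossings. The Laplace transform of this count simplifies to that of (2). The lower bound comes from the line $u+v=1$ alone.

Positive association combines the pairwise bounds. This step is sharp, because comparisons made on widely separated variance scales become independent. Stage 3 then adds error at most $\alpha_2$. Full proofs are in §A.1. ∎

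### 3.4 Choice of Parameter $\eta$

Let $R=\min(R_1,R_2)$ and $\pi_k=1-(1-\alpha_1)^{1/(k-1)}$. GSP uses the solution $\eta_0$ of
$$E\,Q_1(\eta^2R)=\pi_k.\tag{3}$$
Since $\psi(x,y)\le Q_3(\min(x,y))$, Jensen's inequality shows that **replacing $Q_1$ by $Q_3$ in (3) always gives a valid constant**. For $k\approx10^6$, $n_1=50$ and $\alpha_1=0.025$, this raises $\eta$ from about $0.97$ to about $1.11$. The constant $\eta_*$ is smaller than this simple choice.

To decide whether any correction is needed, let $W$ be a two-sided standard Brownian motion and $W'$ an independent standard Brownian motion. With $s^\pm=\max(\pm s,0)$, define
$$Z(\rho)=\sup_{s\in\mathbb R,\ w\ge s^-}\big[W(s)-s^++\rho W'(w)-w\big],\qquad\kappa(\rho)=\tfrac14E\,e^{Z(\rho)}$$
for $0\le\rho<1$, and set $\kappa(1)=\infty$.

**Theorem 3.** *Fix $\alpha_1$ and let $k\to\infty$.*

*(a) If $n_1$ is fixed, then*
$$\mathcal E_\psi(\eta_0)\to1-(1-\alpha_1)^{n_1/(n_1+1)}<\alpha_1,\qquad\frac{\eta_*}{\eta_0}\to\Big(\frac{n_1}{n_1+1}\Big)^{1/\nu}.$$

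*(b) If $n_1\to\infty$, then $\eta_*/\eta_0\to1$. If also $k^{-1/n_1}\to\rho\in[0,1]$, then*
$$\mathcal E_p(\eta_0)\to1-(1-\alpha_1)^{\kappa(\rho)}.$$

*(c) On $[0,1)$ the function $\kappa$ is continuous, convex and nondecreasing, with $\kappa(0)=2/3$ and*
$$\frac1{2(1-\rho^2)}\le\kappa(\rho)\le\frac1{1-\rho^2}.$$
*It equals $1$ at exactly one point $\rho_*$, and $1/4\le\rho_*\le1/\sqrt2$.*

Thus GSP's constant is eventually valid under every schedule if $\rho<\rho_*$, and eventually invalid if $\rho>\rho_*$. The critical ratio $n_1/\log k$ lies between $0.72$ and $2.89$; we do not have it in closed form.

Small first stages are the safe ones for the following reason. With small $n_1$, a false elimination is typically caused by a single rival whose variance is badly underestimated. The noise of the best system is then negligible, so choosing among its stored means gains little. Moreover, (3) charges every rival for the possibility that $S_k$ is underestimated, although that is one shared event.

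## 4 A Study of Sampling Cost

The value of oversampling the apparent best is classical (Jennison et al. 1982), and AGSP permits it. Our study is analytical; we report no timing experiments.

For $\epsilon>0$, the *leader schedule* has three steps.

1. Run every system for $\lceil\epsilon\bar r\rceil$ batches.
2. Run the $\lceil\epsilon^2k\rceil$ systems with the highest sample means, the *leaders*, up to batch $\lceil\bar r/\epsilon\rceil$.
3. Advance each other system until it is eliminated or reaches batch $\bar r$. After each batch, screen it against the leaders' final means.

Consider unit variances, no Stage 0, and $\mu_k-\mu_i=\Delta$ for all $i<k$. Let $k,n_1,\beta\to\infty$ with $n_1=o(\bar r)$, and put $\bar n=\beta\bar r$. Assume that $(h/\delta)^2=O(\bar n)$ and $\Delta=\omega^{-1}\eta_0\sqrt{2\nu/\bar n}$ for a fixed $\omega\in(0,1)$.

**Theorem 4.** *In this example GSP takes at least $(\omega-o_P(1))k\bar n$ replications. For small $\epsilon$, AGSP with $\eta=\eta_*$ and the leader schedule takes at most $(\omega/2+O(\epsilon)+o_P(1))k\bar n$ replications.*

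The theorem compares the two procedures at the same parameters. It does not claim that the leader schedule is optimal.

## References

Adler, R. J., J. E. Taylor. 2007. *Random Fields and Geometry*. Springer.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley.

Hashorva, E., Y. Mishura. 2014. Boundary non-crossings of additive Wiener fields. arXiv:1402.2620.

Hong, L. J. 2006. Fully sequential indifference-zone selection procedures with variance-dependent sampling. *Naval Res. Logist.* 53.

Jennison, C., I. M. Johnstone, B. W. Turnbull. 1982. Asymptotically optimal procedures for sequential adaptive selection of the best of several normal means. *Statistical Decision Theory and Related Topics III*.

Kaufmann, E., W. M. Koolen. 2021. Mixture martingales revisited with applications to sequential tests and confidence intervals. *J. Mach. Learn. Res.* 22.

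Kim, S.-H., B. L. Nelson. 2001. A fully sequential procedure for indifference-zone selection in simulation. *ACM TOMACS* 11.

Luo, J., L. J. Hong, B. L. Nelson, Y. Wu. 2015. Fully sequential procedures for large-scale ranking-and-selection problems in parallel computing environments. *Oper. Res.* 63.

Ma, S., S. G. Henderson. 2017. An efficient fully sequential selection procedure guaranteeing probably approximately correct selection. *Proc. Winter Simulation Conference*.

Manole, T., A. Ramdas. 2023. Martingale methods for sequential estimation of convex functionals and divergences. arXiv:2103.09267.

Nelson, B. L., J. Swann, D. Goldsman, W. Song. 2001. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Oper. Res.* 49.

Ni, E. C., D. F. Ciocan, S. G. Henderson, S. R. Hunter. 2015. Efficient ranking and selection in parallel computing environments. arXiv:1506.04986.

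Piterbarg, V. I. 1996. *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS.

Rinott, Y. 1978. On two-stage selection procedures and related probability-inequalities. *Comm. Statist.* A7.

Robbins, H., D. Siegmund. 1974. Sequential tests involving two populations. *J. Amer. Statist. Assoc.* 69.

Slepian, D. 1961. First passage time for a particular Gaussian process. *Ann. Math. Statist.* 32.

Tamhane, A. C. 1977. Multiple comparisons in model I one-way ANOVA with unequal variances. *Comm. Statist.* A6.

Wang, W., H. Wan, X. Chen. 2023. Bonferroni-free and indifference-zone-flexible sequential elimination procedures for ranking and selection. *Oper. Res.*, doi:10.1287/opre.2023.2447.

Zhao, J., D. J. Eckman. 2026. One-shot screening of simulated systems for acceptability. arXiv:2609.04400.

# Appendices

## A.1 Proofs of Theorems 1 and 2

We need three lemmas. In Lemmas 2 and 3, put $c_1=1/x$, $c_2=1/y$ and $C=Uc_1+(1-U)c_2$.

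**Lemma 1** (Tamhane 1977). *If $f_1,\dots,f_m$ are nonnegative, coordinatewise nondecreasing functions of finitely many independent random variables, then $E\prod_jf_j\ge\prod_jEf_j$.*

**Lemma 2.** $p(x,y)\le\psi(x,y)$.

*Proof.* We use an upcrossing count in the spirit of Rice's method. Let $\xi_i(u)=\sqrt{c_i}\,W_i(u)-u$, and define
$$L_i(\ell)=\sup\{u\ge0:\xi_i(u)\ge\ell\},\qquad G(\ell)=L_1(\ell)+L_2(-\ell),$$
with $\sup\emptyset=-\infty$. Let $\Theta$ be the supremum of $G$ over the dyadic rationals.

Suppose that $\xi_1(u)+\xi_2(v)>0$ with $u+v\ge1$. By continuity we may take $u+v>1$. Any dyadic $\ell\in(-\xi_2(v),\xi_1(u))$ then has $G(\ell)>1$. Hence $p\le P[\Theta>1]$.

Fix $\lambda>0$ and put $\gamma_i=\sqrt{1+2\lambda c_i}$. Time inversion and reflection show that $L_i(0)$ is distributed as $c_i\chi_1^2$, with Laplace transform $1/\gamma_i$. The hitting time of $\ell$ by $\xi_i$ has transform $\exp\{-(\ell+\gamma_i|\ell|)/c_i\}$. By the strong Markov property,
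$$E[e^{-\lambda L_i(\ell)};\,L_i(\ell)\ge0]=\gamma_i^{-1}\exp\{-(\ell+\gamma_i|\ell|)/c_i\}.\tag{4}$$

Fix a mesh $d=2^{-m}$, and suppose that $G$ exceeds $t>0$ somewhere on $d\mathbb Z$. Then either $G(0)>t$, or $G$ crosses $t$ upward on a step away from $0$. Since $L_1$ is nonincreasing, an upcrossing from $nd$ to $(n+1)d$, with $n\ge0$, implies
$$0\le L_1(nd)+L_2(-nd)\le t<L_1(nd)+L_2(-nd-d).\tag{5}$$
Let $F_d(t)$ be $P[G(0)>t]$ plus the sum over $n\ge0$ of the probabilities of (5) and of (5) with the indices $1$ and $2$ exchanged. Then $P[\sup_{d\mathbb Z}G>t]\le F_d(t)$.

Put
$$q=\frac{\gamma_1+1}{c_1}=\frac{2\lambda}{\gamma_1-1},\qquad q'=\frac{\gamma_2-1}{c_2}=\frac{2\lambda}{\gamma_2+1}.$$
By (4) and independence, the Laplace transform in $t$ of the probability of (5) is
$$\frac{e^{-(q+q')nd}\,(1-e^{-q'd})}{\lambda\gamma_1\gamma_2}.$$
As $d\to0$, the sum of the numerators over $n$ tends to $q'/(q+q')=(\gamma_1-1)/(\gamma_1+\gamma_2)$. Therefore
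$$\lambda\int_0^\infty e^{-\lambda t}F_d(t)\,dt\to1-\frac1{\gamma_1\gamma_2}+\frac{\gamma_1+\gamma_2-2}{\gamma_1\gamma_2(\gamma_1+\gamma_2)}=1-\frac2{\gamma_1\gamma_2(\gamma_1+\gamma_2)}.$$
On the other hand,
$$Ee^{-\lambda C\chi_3^2}=\int_0^1\big(w\gamma_1^2+(1-w)\gamma_2^2\big)^{-3/2}dw=\frac2{\gamma_1\gamma_2(\gamma_1+\gamma_2)}.$$
So the Laplace transform of $F_d$ converges to that of $t\mapsto P[C\chi_3^2>t]$.

Convergence of the Laplace transforms of nonnegative measures for all $\lambda>0$ implies convergence of their distribution functions at continuity points (Feller 1971, §XIII.1). Together with monotone convergence over the nested grids, this gives
$$\int_1^{1+\epsilon}P[\Theta>t]\,dt\le\int_1^{1+\epsilon}P[C\chi_3^2>t]\,dt.$$
Divide by $\epsilon$, let $\epsilon\to0$, and use right continuity. ∎

**Lemma 3.** $p(x,y)\ge\psi(x,y)/2$.

*Proof.* We have $p\ge P[D>1]$, where
$$D=\max_{0\le u\le1}\big[\sqrt{c_1}W_1(u)+\sqrt{c_2}W_2(1-u)\big].$$
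For $c_1=c_2$, the law of $D$ is due to Slepian (1961). By symmetry, consider $c_1>c_2$, and put $c=c_1+c_2$.

Let $\hat W(u)=W_2(1)-W_2(1-u)$. The processes
$$B=\frac{\sqrt{c_1}W_1-\sqrt{c_2}\hat W}{\sqrt c},\qquad B'=\frac{\sqrt{c_2}W_1+\sqrt{c_1}\hat W}{\sqrt c}$$
are independent standard Brownian motions on $[0,1]$. With $M=\max_{[0,1]}B$ and $M'=M-B(1)$,
$$\sqrt c\,D=c_1M+c_2M'+\sqrt{c_1c_2}\,B'(1).$$
By reflection, $(M,M')$ has density $2(m+m')\phi(m+m')$ on the positive quadrant. Thus $c_1M+c_2M'$ has density $2[\phi(s/c_1)-\phi(s/c_2)]/(c_1-c_2)$ for $s>0$. Convolving with the normal term shows that, for $t>0$ and $t_i=t/\sqrt{c_i}$, the density of $D$ is
$$f_D(t)=\frac{2t}{c_1-c_2}\left[\frac{\phi(t_1)}{t_1}\Phi(t_2)-\frac{\phi(t_2)}{t_2}\Phi(t_1)\right].$$
The density of $\sqrt{C\chi_3^2}$ is
$$f(t)=\frac1{c_1-c_2}\int_{c_2}^{c_1}2t^2s^{-3/2}\phi(t/\sqrt s)\,ds=\frac{4t\,[\Phi(t_2)-\Phi(t_1)]}{c_1-c_2}.$$

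The function $H(s)=\phi(s)/s-\bar\Phi(s)=\int_s^\infty\phi(w)w^{-2}dw$ is positive and decreasing. Since $t_1<t_2$,
$$f_D(t)-\tfrac12f(t)=\frac{2t}{c_1-c_2}\big[H(t_1)\Phi(t_2)-H(t_2)\Phi(t_1)\big]\ge0.$$
Integrate over $t>1$. The case $c_1=c_2$ follows by continuity, since $D$ has no atoms. ∎

*Proof of Theorem 1.* Part (b) follows from Lemmas 2 and 3 and the concavity of $t\mapsto1-(1-t)^{k-1}$.

For (a), condition on the $\sigma$-field $\mathcal F$ generated by all $S_i$ and $\bar T_i$. This fixes the batch sizes and horizons. The sequences $(\bar X_i(n))_{n\ge n_1}$ are independent of $\mathcal F$. Comparing covariances, we may write $\bar X_i(n)-\mu_i=B_i(\sigma_i^2/n)$ for independent standard Brownian motions $B_i$.

For $j<k$, let $A_j$ be the event that (1) holds with $i=k$ at some pair of batch ends $(m,n)$. Under any schedule, system $k$ can be eliminated only on $\bigcup_jA_j$. Write $\bar\tau=\bar\tau_{kj}$ and put
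$$u=\bar\tau S_j^2/n,\qquad v=\bar\tau S_k^2/m.$$
Then $\tau_{kj}(m,n)=\bar\tau/(u+v)$. By Brownian scaling, (1) becomes $u+v\ge1$ together with
$$\frac{W_1^j(u)}{\sqrt{\eta^2R_j}}+\frac{W_2^j(v)}{\sqrt{\eta^2R_k}}>u+v+\frac{\mu_k-\mu_j}{\eta}\sqrt{\frac{\bar\tau}{\nu}},\tag{6}$$
where $W_1^j$ and $W_2^j$ are standard Brownian motions obtained by rescaling $B_j$ and $-B_k$. Hence
$$P[A_j\mid\mathcal F]\le p_j:=p(\eta^2R_j,\eta^2R_k).$$

The indicator of $A_j^c$ is nondecreasing in $\bar X_k(n_1),X_{k,n_1+1},\dots$ and in the negatives of the corresponding variables of the other systems. Apply Lemma 1 with $m,n$ bounded, and then remove the bound. This gives
$$P\Big[\bigcap_jA_j^c\ \Big|\ \mathcal F\Big]\ge\prod_j(1-p_j).$$
Taking expectations yields $P[\bigcup_jA_j]\le\mathcal E_p(\eta)$. The argument applies to any $\mathcal F$-measurable horizons.

For the reverse inequality, skip Stage 0 and take equal means, $\beta=1$, $\sigma_k=1$, $\sigma_j=J^j$ for $j<k$, and $\bar r=J^{2k}$, where $J$ is an integer. Condition on $R_1,\dots,R_k$, whose law does not depend on $J$, and let $J\to\infty$. Since $1\le b_i\le k$, the horizon $\bar\tau_{kj}$ has exact order $J^{2(k-j)}$. This has two consequences.

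First, for each $j$, every point of $(0,\infty)^2$ is a limit of available points $(u,v)$. Second, for $j\ne j'$, the covariance of $W_2^j(v)$ and $W_2^{j'}(v')$ is
$$\min\left\{v\sqrt{\bar\tau_{kj'}/\bar\tau_{kj}},\ v'\sqrt{\bar\tau_{kj}/\bar\tau_{kj'}}\right\},$$
which tends to $0$ for bounded $v,v'$.

Fix $\epsilon>0$. By path continuity, for each $j$ there is a finite subset of $\{u,v>0,\ u+v>1\}$ on which (6) holds somewhere with probability at least $p_j-\epsilon$. Approximate these sets by available points. The resulting Gaussian vectors converge jointly to vectors that are independent across $j$. The crossing event is open, so the portmanteau theorem, followed by $\epsilon\to0$, gives
$$\liminf_{J\to\infty}P\Big[\bigcup_jA_j\ \Big|\ R_1,\dots,R_k\Big]\ge1-\prod_j(1-p_j).$$
Fatou's lemma removes the conditioning.

Finally, a schedule comes arbitrarily close to $P[\bigcup_jA_j]$ by simulating enough batches and then testing system $k$ at all stored pairs. Because (1) is strict in the means, the supremum is unchanged if the best system is required to be unique. ∎

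*Proof of Theorem 2.* Given $\mathcal F$, the errors $e_i=\bar X_i(N_i)-\mu_i$ of all $k$ systems are independent centered normals with variances at most $\nu\delta^2/(h^2R_i)$. By Lemma 1,
$$P[e_j-e_k\le\delta\text{ for all }j<k]\ge E\prod_{j<k}\Phi\left(\frac h{\sqrt{\nu/R_j+\nu/R_k}}\right)=1-\alpha_2,$$
where the equality defines Rinott's constant. If this event occurs and system $k$ survives, then $\mu_k-\mu_K\le e_K-e_k\le\delta$. Theorem 1 and a union bound finish the proof. ∎

## A.2 Proof of Theorem 3

Letting $y\to\infty$ in (2) gives $g(x)=P[U\chi_3^2>x]$. Also, $U^2\chi_3^2$ is distributed as $\chi_1^2$. These facts and Mills' ratio give
$$Q_1(x)\le g(x)\le\psi(x,y)\le Q_3(\min(x,y)),\qquad g\le2Q_1,\qquad\lim_{x\to\infty}\frac{g(x)}{Q_1(x)}=2.\tag{7}$$

**Lemma 4.** *If $x\to\infty$ and $x/y\to\rho^2<1$, then*
$$\frac{\psi(x,y)}{Q_1(x)}\to\frac2{1-\rho^2}\qquad\text{and}\qquad\frac{p(x,y)}{Q_1(x)}\to2\kappa(\rho).$$

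*Proof.* The first limit follows from (2) and (7). For the second we use the localization method for Gaussian extremes (Piterbarg 1996).

We first show that $Ee^{tZ(\rho)}<\infty$ for $0<t<2/(1+\rho^2)$, locally uniformly in $\rho$. The supremum over $s\ge0$ is a sum of independent exponentials with means $1/2$ and $\rho^2/2$. By reflection, the part with $s<0$ and $n\le w\le n+1$ has exponential moment at most
$$4\exp\{t^2(1+\rho^2)(n+1)/2-tn\},$$
which is summable in $n$. Fix such a $t>1$, and choose $\epsilon>0$ with $t(1-\epsilon)>1$.

Put $z=\sqrt x$ and $\varrho=\sqrt{x/y}$. Then $p$ is the probability that the field $[W_1(u)+\varrho W_2(v)]/(u+v)$ exceeds $z$ somewhere on $u+v\ge1$. Its expected supremum is bounded uniformly in $\varrho\le1$. On $u<1-\epsilon$, its variance is at most $\bar\sigma^2=1-\epsilon(1-\varrho^2)$. The Borell–TIS inequality (Adler and Taylor 2007, Theorem 2.1.1) bounds the probability that the supremum exceeds its mean by $a$ by $e^{-a^2/(2\bar\sigma^2)}$. So this part of the region contributes $o(\bar\Phi(z))$.

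On $u\ge1-\epsilon$, put $u=1+s/z^2$ and $v=w/z^2$. The process $z[W_1(u)-\min(u,1)W_1(1)]$ is independent of $W_1(1)$ and has the law of
$$W_z(s)=W(s)-s^-W(-z^2)/z^2.$$
Solving the crossing inequality for $W_1(1)$ shows that this part has probability $E\bar\Phi(z-Z_z/z)$, where
$$Z_z=\sup_{s\ge-\epsilon z^2,\ w\ge s^-}\frac{W_z(s)-s^++\varrho W'(w)-w}{1-s^-/z^2}\ge0.$$

On this domain $s^++w\ge(|s|+w)/2$, while Brownian motion grows sublinearly. Almost surely, then, the suprema are eventually attained in a fixed compact set, on which convergence is uniform. Thus $Z_z\to Z(\rho)$, and $\bar\Phi(z-Z_z/z)/\bar\Phi(z)\to e^{Z(\rho)}$.

This ratio is at most $\exp\{(1+z^{-2})Z_z\}$, because the normal hazard rate below $z$ is at most $z+1/z$. Since $W_z(s)=E[W(s)\mid W_z]$ on $s\ge-z^2$, we also have
$$(1-\epsilon)Z_z\le E[Z(\varrho)\mid W_z,W'].$$
By Jensen's inequality, $Ee^{t(1-\epsilon)Z_z}$ is bounded. The ratios are therefore uniformly integrable, and $p/\bar\Phi(z)\to4\kappa(\rho)$. Finally, $Q_1(x)=2\bar\Phi(z)$. ∎

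*Proof of Theorem 3.* We use throughout that $(k-1)\pi_k\to-\log(1-\alpha_1)$.

*Part (a).* Here $\eta_0\to\infty$. Write the $\chi_\nu^2$ density as $C_\nu s^{\nu/2-1}e^{-s/2}$, and fix $y>0$. As $\eta\to\infty$, the event $R_1>y$ contributes at most $Q_3(\eta^2y)=o(\eta^{-\nu})$ to $\bar\psi(y)$. On $R_1\le y$, substitute $x=\eta^2R_1$ and dominate $\psi$ by $Q_3(x)$. This gives
$$\eta^\nu\bar\psi(y)\to C_\nu\int_0^\infty g(x)x^{\nu/2-1}dx=\frac{2C_\nu}\nu E(U\chi_3^2)^{\nu/2}.$$
The density of $R$ is at most twice that of $R_1$, and the ratio tends to $2$ at the origin. Hence, in the same way,
$$\eta_0^\nu\pi_k\to\frac{4C_\nu}\nu E(U^2\chi_3^2)^{\nu/2}.$$
At $\eta=t\eta_0$, it follows that $\bar\psi(y)/\pi_k\to t^{-\nu}(\nu+1)/(\nu+2)$. By bounded convergence,
$$\mathcal E_\psi(t\eta_0)\to1-(1-\alpha_1)^{t^{-\nu}n_1/(n_1+1)}.$$
Both claims follow, the second by monotonicity in $t$.

*Part (b).* Put $\theta=1/(1+\eta_0^2)$, $x=\eta_0^2R_1$ and $\pi'=EQ_1(x)$. Let $\tilde P$ denote conditioning on $\chi_1^2>x$, for an independent $\chi_1^2$ variable. Thus $\tilde P$ reweights $R_1$ by $Q_1(x)/\pi'$, and
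$$\pi'\le\pi_k=2\pi'\,\tilde P[R_2>R_1]\le2\pi'.\tag{8}$$

The variable $V=R_1/(R_1+\chi_1^2)$ is $\mathrm{Beta}(\nu/2,1/2)$ and independent of its denominator. The conditioning event is $V<\theta$. The beta density gives, for $t\in(0,1)$ and $\nu\ge2$,
$$\tilde P[V<t\theta]\le t^{\nu/2},\qquad\pi'\ge\theta^{\nu/2}/\nu,\qquad P[V<t]^{2/\nu}\to t.\tag{9}$$
By the first relation, $R_1/(\nu\theta)\to1$ in $\tilde P$-probability. Convexity of $Q_1$ gives $Q_1(\nu\eta_0^2)\le\pi'\to0$, so $\nu\eta_0^2\to\infty$. Since $\nu\theta\eta_0^2\ge\min(\nu,\nu\eta_0^2)/2$, we conclude that $x\to\infty$ in $\tilde P$-probability.

For $t>1$, the ratio $Q_3(t^2x)/Q_1(x)$ is bounded and vanishes at infinity. By (7),
$$\mathcal E_\psi(t\eta_0)\le2k\pi'\,\tilde E\left[\frac{Q_3(t^2x)}{Q_1(x)}\right]\to0.\tag{10}$$
For $t<1$ and $\eta=t\eta_0$, (7) gives $\bar\psi(y)/\pi'\ge\tilde E[Q_1(t^2x)/Q_1(x)]\to\infty$, so $\mathcal E_\psi(t\eta_0)\to1$. Hence $\eta_*/\eta_0\to1$.

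Now take $\eta=\eta_0$ and suppose that $k^{-1/n_1}\to\rho$. Then $(\pi')^{2/\nu}\to\rho^2$, so $\theta\to\rho^2$ by the last relation in (9). Since $R_k/\nu\to1$ in probability, it suffices to show that $\bar p(y)/\pi_k\to\kappa(\rho)$ along every deterministic sequence with $y/\nu\to1$. Along such a sequence $R_1/y\to\rho^2$ in $\tilde P$-probability, and
$$\frac{\bar p(y)}{\pi'}=\tilde E\left[\frac{p(x,\eta_0^2y)}{Q_1(x)}\right].\tag{11}$$

Suppose that $\rho<1$. Then $\pi_k/\pi'\to2$ by (8). Since $\eta_0$ is bounded away from $0$, we can fix $t\in(\rho^2,1)$ such that $t^3\eta_0^2\ge\log(1+\eta_0^2)$ eventually. On $R_1\le ty$, the ratio in (11) is at most $2/(1-t)$ by Lemma 2, (2) and (7). It converges in probability to $2\kappa(\rho)$ by Lemma 4.

The event $R_1>ty$ contributes at most $Q_3(t\eta_0^2y)=O(e^{-t^2\nu\eta_0^2/2})$ to $\bar p(y)$. This is $o(\pi')$, because $\pi'\ge e^{-t^3\nu\eta_0^2/2}/\nu$ by (9). Therefore $\bar p(y)/\pi_k\to\kappa(\rho)$.

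Suppose that $\rho=1$, and fix $t<1$. With $\tilde P$-probability tending to one, $\eta_0^2y\le x/t$. Lemma 3, the monotonicity of $\psi$ and Lemma 4 then give
$$p(x,\eta_0^2y)\ge\tfrac12\psi(x,x/t)=(1+o(1))\frac{Q_1(x)}{1-t}.$$
Apply Fatou's lemma in (11) and let $t\uparrow1$. With (8), this gives $\bar p(y)/\pi_k\to\infty$.

*Part (c).* The two bounds follow from Lemmas 2–4. The variable $Z(0)$ is the maximum of two independent exponentials of rate $2$, so $Ee^{Z(0)}=8/3$.

The function $Z(\rho)$ is convex in $\rho$, and its law is unchanged when $\rho$ changes sign. So $\kappa$ extends to a finite, even, convex function on $(-1,1)$, and is therefore continuous and nondecreasing on $[0,1)$. As $\kappa(0)<1$ and $\kappa(\rho)\to\infty$ when $\rho\uparrow1$, convexity implies that it equals $1$ exactly once. Finally,
$$\kappa(1/\sqrt2)\ge1,\qquad\kappa(1/4)\le\tfrac12[\kappa(0)+\kappa(1/2)]\le\tfrac12\left[\tfrac23+\tfrac43\right]=1.\qquad∎$$

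## A.3 Proof of Theorem 4

*Proof.* By symmetry and Markov's inequality, a property that holds for system $1$ with probability tending to one holds for all but $o_P(k)$ systems. For fixed $\epsilon$, with probability tending to one, AGSP spends $O(\bar n(1+S_i^2))$ replications on each system $i$. Since $ES_i^4\le3$, the Cauchy–Schwarz inequality shows that any $o_P(k)$ exceptional systems cost $o_P(k\bar n)$. It therefore suffices to follow system $1$.

For $i\in\{1,k\}$, we have $S_i\to1$ and $b_i/\beta\to1$ in probability. Hence $\bar\tau_{1k}/\bar n\to1/2$ and $\Delta\bar\tau_{1k}/a_{1k}\to1/\omega$. This holds for both procedures, because $\eta_*/\eta_0\to1$. Since $\nu\eta^2\to\infty$, Lemma 2 applied to both signs of the noise gives
$$-\frac{Y_{1k}(m,n)}{a_{1k}}=\frac{\tau_{1k}(m,n)}{\omega\,\bar\tau_{1k}}+o_P(1),\tag{12}$$
uniformly over pairs with $\tau_{1k}(m,n)\le\bar\tau_{1k}$.

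For GSP, fix $\omega'<\omega''<\omega$. Since $n_1=o(\bar r)$, eventually $\tau_{1j}\le\omega''\bar\tau_{1j}$ for all $j$ in all rounds $r\le\omega'\bar r$. By (12), the probability that system $k$ eliminates system $1$ in these rounds tends to zero.

For the systems tied with system $1$, apply the upper bound of Theorem 1 with horizons $\omega''\bar\tau_{1j}$. They eliminate it in these rounds with probability at most $\mathcal E_\psi(\eta_0/\sqrt{\omega''})$, which tends to zero by (10). Letting $\omega'\uparrow\omega$ proves the first claim.

For AGSP, (12) shows that system $k$ is ahead of all but $o_P(k)$ systems after the first step. It is thus a leader with probability tending to one. The leaders cost $(O(\epsilon)+o_P(1))k\bar n$, including Stage 3.

When system $1$ is not a leader and reaches batch $\lceil\omega(1+\epsilon)\bar r/2\rceil$, its comparison with system $k$ has
$$\frac{\tau_{1k}}{\bar\tau_{1k}}\to\frac{\omega(1+\epsilon)}{1+\epsilon\,\omega(1+\epsilon)/2}.$$
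For small $\epsilon$ this limit lies in $(\omega,1)$. By (12), system $1$ has been eliminated by that batch with probability tending to one. Summing the costs proves the second claim. ∎
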